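# Locally Differentially Private Graph Clustering with a Small Eigengap: Rounds and Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Private power iteration clustering divides its privacy budget among a number of rounds that grows as the eigengap closes. We prove that the growth in both rounds and budget is unavoidable under pure edge local differential privacy, where the budgets of successive queries add up. We consider the two-block stochastic block model with $n$ nodes, signal-to-noise ratio $1+\theta\in(1,2]$, and average degree $(\log n/\theta)^{C}\le d\le n^{c}$. With budget 1, the optimal number of rounds is $(\log n\pm O(\log d))/\log(1+\theta)$. When $\theta$ is below an absolute constant, the optimal budget is $\tilde\Theta(1/(\theta\sqrt d))$, however many rounds are allowed. The lower bounds cover arbitrary adaptive queries to both endpoints of every edge, and one algorithm matches both. With Gaussian noise, that algorithm is $(\epsilon,\delta)$-private for $\epsilon=\tilde O(\sqrt{\log(1/\delta)/(\theta d)})$. The two privacy notions are therefore polynomially separated for clustering.

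## 1 Introduction

Differential privacy limits what a published result reveals about any one piece of its input. In the local model [1], users randomize their own data and need not trust a server. For social networks, the usual version is edge local differential privacy (edge LDP) [2]. Each user holds an adjacency list, and the user's reports must hide every single entry of it.

Early clustering algorithms in this model apply spectral methods to randomized response [3]. Suppakitpaisarn and Mukherjee [4] instead proposed an interactive algorithm based on power iteration. It runs for $T=2\log n/\log g$ rounds, where $g>1$ measures the eigengap, and spends about a $1/T$ share of the budget in each round.

Their analysis treats $g$ as a constant. On their real networks, $g$ lies between 1.001 and 1.014, and $T$ is in the thousands. The resulting noise is too large, so they stop after 50 iterations. We ask how much of this cost a better protocol could avoid.

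Existing lower bounds do not answer this question. The closest is that of Simchowitz, El Alaoui and Recht [5], who show that finding the top eigenvector of a spiked Gaussian matrix takes $\Omega(\log n/\sqrt{\mathrm{gap}})$ matrix-vector products. An edge LDP protocol is not limited to such products, since a user may send a long, nonlinear function of the whole list in one round. Under edge LDP, Eden et al. [6] bound the error of interactive triangle counting, and Chen and Peng [7] separate one round from two for subgraph counting. Round hierarchies are known for tabular data [8], where users do not share inputs. We know of no earlier growing lower bound on rounds for edge LDP clustering.

### 1.1 Our contributions

We work with the two-block stochastic block model at signal-to-noise ratio $1+\theta$. Its relative eigengap is $\Theta(\theta^2)$. For $0<\theta\le1$ and $(\log n/\theta)^{C_0}\le d\le n^{c_0}$, where $C_0,c_0$ are absolute constants, we prove the following about reaching squared correlation $\Omega(\theta)$ with the hidden labels.

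| Resource | Necessary | Sufficient |
|---|---|---|
| Rounds, with budget 1 | $\frac{\log n-O(\log d)}{\log(1+\theta)}$ | $\frac{\log n+O(\log\log n)}{\log(1+\theta)}$ |
| Queries per user, with budget 1 | $\Omega(\log n/\theta)$ | $O(\log n/\theta)$ |
| Budget, with any number of rounds | $\Omega\big(\frac{\log n}{\theta\sqrt d}\big)$ | $O\big(\frac{\log^4 n}{\theta\sqrt d}\big)$ |

The last two lower bounds need $\theta$ to be below an absolute constant.

The budget bound is the main result. It shows that paying for every iteration separately, as [4] does, cannot be avoided under that paper's definition of privacy. Under $(\epsilon,\delta)$-privacy with inverse polynomial $\delta$, our algorithm needs a budget smaller by a factor $\tilde\Omega(\theta^{-1/2})$, which can be a power of $n$.

The lower bounds also apply to reproducing the spectral cut, the task studied in [4], with error $O(\sqrt\theta)$. In particular, there are graphs of minimum degree at least $n/2$ on which this task is feasible with budget 1 but takes $(g-1)^{-\Omega(1)}$ rounds. Our instances have $g\to1$, and we claim no lower bound for constant $g$.

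## 2 Preliminaries

### 2.1 Notation

The nodes are $1,\dots,n$, the adjacency matrix is $A$, and $N_i$ is the set of neighbors of $i$. We write $i\sim j$ for an edge and $J$ for the all-ones matrix. The letters $c,C$ denote positive absolute constants that may change between occurrences.

The labels $\sigma_i\in\{\pm1\}$ are independent and uniform. Given the labels, each pair is an edge independently with probability
$$p_{ij}=p(1+\lambda\sigma_i\sigma_j),\qquad p=d/n,$$
where $\lambda$ may have either sign. Put
$$s=d\lambda^2=1+\theta,\qquad \beta=\sqrt s,\qquad \ell=\frac{\log n}{\theta},\qquad \nu=10\sqrt{\frac{\log n}{d}}.$$
The value $s=1$ is the Kesten–Stigum threshold for non-private recovery [9, 10].

A protocol outputs a unit vector $\hat v$. Its *overlap* is $\mathbb E\langle\hat v,\sigma\rangle^2/n$. A random guess has overlap $1/n$.

### 2.2 Edge local differential privacy

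**Definition 2.1.** A *query* with budget $\epsilon_q$ is a randomized function of one adjacency list such that changing one entry changes the probability of any set of replies by a factor at most $e^{\epsilon_q}$.

**Definition 2.2** ([2, 4]). A protocol is *$\epsilon$-edge LDP* if, in every execution, the budgets of the queries to each user sum to at most $\epsilon$.

In each round, the server chooses queries, their recipients and their budgets from all earlier replies. Users answer with fresh randomness. The number of queries may be any bounded amount depending on $n$, and replies may have any length.

We call a protocol *$(\epsilon,\delta)$-private* if each user's entire interaction with the server is $(\epsilon,\delta)$-differentially private with respect to one entry of the list.

**Definition 2.3.** The *load* of a protocol is the maximum, over executions, of
$$\frac1n\sum_{\text{queries }q}\min\{1,\epsilon_q\sqrt d\}.$$

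The load is at most $\epsilon\sqrt d$. It is also at most the maximum number of queries divided by $n$.

### 2.3 Spectral clustering

Let $B$ be the random walk matrix of a graph, with eigenvalues $\lambda_1(B)\ge\lambda_2(B)\ge\cdots$. The *spectral cut* is the sign pattern of the second eigenvector. The *error* of a cut is the fraction of nodes on which it differs from the spectral cut, up to exchanging the two sides. The gap parameter of [4] is $g=(1+\lambda_2(B))/(1+\lambda_3(B))$.

### 2.4 Assumptions

Throughout, $n$ exceeds an absolute constant, $0<\theta\le1$, and $d,\lambda$ are public. Individual results use the following conditions, where $\theta_0,c_0$ are small absolute constants and $C_0$ is a large one.

(1) $\nu\le1/3$.

(2) $\nu\le\theta\le\theta_0$.

(3) $\ell^{C_0}\le d\le n^{c_0}$.

Assumption (3) implies (1). It also implies (2) when $\theta\le\theta_0$.

## 3 Our lower bounds

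**Theorem 3.1.** Under Assumption (1), every $r$-round $\epsilon$-edge LDP protocol has overlap at most
$$\frac{C(e^\epsilon d)^C}{n}\,\big(s(1+5\nu)\big)^r.$$

**Theorem 3.2.** Under Assumption (2), every $\epsilon$-edge LDP protocol with $\epsilon\le1$ and load $L$ has overlap at most $Cd^Ce^{C\theta L}/\sqrt n$.

In particular, suppose that $d\le n^{c_0}$ and that such a protocol has overlap at least $n^{-1/4}$. Then some execution makes at least $cn\log n/\theta$ queries, and
$$\epsilon\ge\frac{c\log n}{\theta\sqrt d}.$$

The proofs are in Appendices A and B. They rest on two ideas.

**Key idea 1: Revealing the rest of the graph.** The endpoints of an edge share an input, so the users' lists are dependent. We estimate the label of one user given the transcript, all other labels, and all edges not incident to that user. Privacy keeps every possible edge unlikely, so no other user has much influence on this estimate. This lets us compare it with one step of belief propagation, which multiplies information by at most about $s$. The comparison is modeled on the cavity method [9] and on the symmetric entropy bound for trees [11].

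**Key idea 2: Information must be passed on promptly.** Since the gain per step is only $1+\theta$, users can withhold only an $O(\theta)$ fraction of the information they receive. However, a user who spends less than $1/\sqrt d$ during some period withholds a constant fraction of the information that arrives in it. We prove this by integration by parts, as in the Cramér–Rao inequality. Information can thus grow by only a factor $1+O(\theta)$ before half of the users have each spent another $1/\sqrt d$.

## 4 Our algorithm

Define
$$X=\operatorname{sgn}(\lambda)\,d^{-1/2}\big(A-pJ+p(1+\lambda)I\big).$$
User $i$ knows row $i$ of $X$. Let $u_k$ be the Chebyshev polynomials given by $u_{-1}=0$, $u_0=1$ and $u_{k+1}(x)=xu_k(x)-u_{k-1}(x)$.

The server draws a standard Gaussian vector $\mathbf g_0$. For $t\ge1$, user $i$ privately draws coordinate $i$ of a vector $\mathbf g_t$ from the Laplace distribution with variance 1.

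A *symbol* is a finitely supported real array $\phi=(\phi_{a,k})_{a,k\ge0}$, with the Euclidean inner product. It represents the vector
$$[\phi]=\sum_{a,k}\phi_{a,k}\,u_k(X)\mathbf g_a .$$
Let $e_{a,k}$ be the standard basis, and define the shift $\mathsf Se_{a,k}=e_{a,k+1}$. Then $X[\phi]=[\mathsf S\phi]+[\mathsf S^*\phi]$. Put $\Lambda(\phi)=\sum_k\beta^k\phi_{0,k}$.

The following objects do not depend on the graph. Start with $\mathcal K_0=\{0\}$ and $\mathcal K_1=\operatorname{span}(e_{0,0})$. Let $y_t\in\mathcal K_t$ be the symbol with $\langle y_t,\phi\rangle=\Lambda(\phi)$ for all $\phi\in\mathcal K_t$. Let $h(t)$ be the largest power of two dividing $t$, and set
$$D_t=1+\theta\|y_t\|^2,\qquad b_t=\frac{\sqrt{D_t}}{\log n},\qquad q_t=y_t-y_{t-h(t)},$$
$$\psi_t=\mathsf Sq_t+b_te_{t,0},\qquad \mathcal K_{t+1}=\mathcal K_t+\operatorname{span}(\psi_t).$$
Since $\mathsf S^*e_{0,0}=0$ and $\mathsf S^*\psi_t=q_t$, each $\mathcal K_t$ is invariant under $\mathsf S^*$.

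**Algorithm 1: Private iteration on increments**

*Input:* an accuracy parameter $K\in[\sqrt{\log n},\ell^6]$. Set $T=\lceil\log(n\theta^3K^2)/\log s\rceil$ and $U_t=C_1K\sqrt{h(t)D_t}\,\log^{3/2}n$, for a large constant $C_1$.

1. For $t=1,\dots,T$:
   - **[Server]** Clip the coordinates of $[q_t]$ to $[-U_t,U_t]$ and broadcast the result $\mathbf c_t$.
   - **[User $i$]** Send $(X\mathbf c_t+b_t\mathbf g_t)_i$.
   - **[Server]** Subtract $[\mathsf S^*q_t]$ from the vector of replies and store the result as $[\psi_t]$.
2. **[Server]** Return $\hat v=[y_{T+1}]/\|[y_{T+1}]\|$ and its sign cut.

The server evaluates symbols in $\mathcal K_t$ as linear combinations of $\mathbf g_0$ and the stored vectors. These evaluations are exact as long as no coordinate has been clipped.

**Key idea 3: Querying dyadic increments.** Chebyshev acceleration is classical, and the subtraction is the Onsager correction of approximate message passing [12]. We combine them with the binary tree mechanism for private counting [13]. The symbols $y_t$ have orthogonal increments, so most queries $q_t$ are much shorter than $y_t$ and need much less noise.

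### 4.1 Properties of our algorithm

**Theorem 4.1.** Under Assumption (3), Algorithm 1 has the following properties.

**Privacy.** On every graph, it is $\epsilon$-edge LDP with
$$\epsilon\le \frac{CK\log^{7/2}n}{\theta\sqrt d}.$$
If the users draw standard Gaussian noise instead, then for $\delta\le1/2$ it is $(\epsilon,\delta)$-private with
$$\epsilon\le CK\log^{7/2}n\,\sqrt{\frac{\log(1/\delta)}{\theta d}}.$$

**Precision.** In both versions, with probability $1-O(K^{-1/2})$, the output is within $O(K^{-1/4})$ of a unit top eigenvector of $X$, and $\langle\hat v,\sigma\rangle^2\ge c\theta n$.

The proof is in Appendices C and D. The choice $K=\sqrt{\log n}$ gives the upper bounds of Section 1.1.

**Computation and communication.** The symbols take $\operatorname{poly}(T)$ arithmetic operations to prepare. In each round, a user downloads $n$ numbers and uploads one, as in [4]. The server stores $O(nT)$ numbers, compared with $O(n)$ in [4].

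## 5 Consequences for spectral clustering

Let $G^\star$ be the sampled graph if $\lambda>0$, and its complement if $\lambda<0$. Complementing the lists preserves privacy, so the preceding results apply to protocols on $G^\star$.

**Theorem 5.1.** Under Assumption (3), there is an absolute constant $c_1>0$ such that the following hold for $G^\star$.

(a) With probability $1-O(1/n)$, the ratio $\rho=\lambda_2(B)/\lambda_3(B)$ satisfies $\rho-1=\Theta(\theta^2)$ and $2\operatorname{arcosh}\rho=(1+o(1))\log s$. Also $g-1\ge1/n$, and the minimum degree is at least $n/2$ if $\lambda<0$.

(b) The least number of rounds in which a 1-edge LDP protocol attains expected error at most $c_1\sqrt\theta$ is $(\log n\pm O(\log d))/\log s$.

(c) If $\theta\le\theta_0$, every edge LDP protocol with this error has budget $\Omega(\log n/(\theta\sqrt d))$.

The proof is in Appendix E. For $d=n^{o(1)}$, the optimal number of rounds is therefore
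$$(1+o(1))\frac{\log n}{2\operatorname{arcosh}\rho}=\Theta\Big(\frac{\log n}{\sqrt{\rho-1}}\Big).$$
This is the Chebyshev rate, including its leading constant. Taking $\lambda<0$ and $\theta=n^{-c}$ gives the dense example in Section 1.1.

## 6 Conclusion and future work

On the block models considered here, acceleration is the best possible improvement to the round count of private power iteration. For small $\theta$, adding budgets also forces a cost of order $1/\sqrt d$ for each accelerated iteration, whatever queries and schedule are used.

A factor $\log^3n$ remains between our budget bounds. The matching algorithm is analyzed only under Assumption (3), where the optimal budget is $o(1)$, although Theorem 3.2 also covers budgets up to 1. We have not proved a lower bound for $(\epsilon,\delta)$-privacy. The best exponent of $1/(g-1)$, as opposed to $1/(\rho-1)$, is also open.

## Appendix A. Number of rounds

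In Appendices A and B, $\iota$ denotes a quantity at most $C(e^\epsilon d)^C/n$, which may change between occurrences. We write $x\approx y$ for $|x-y|\le\iota$. Overlap is at most 1, so we may assume $e^\epsilon d\le n^c$, and then every $\iota$ is small. By the Chernoff bound, a given degree exceeds $(1+\nu)d$ with probability at most $n^{-33}$.

Let $\omega$ consist of the labels and the graph. Let $\omega_{-j}$ omit $\sigma_j$ and the pairs containing $j$. Let $\omega-ij$ be $\omega$ with the edge $ij$ deleted.

The transcript $\Pi$ contains the server's coins, the queries and the replies. Its likelihood factors as $f_0\prod_if_i(N_i)$. Here $f_0$ does not depend on the graph, and $f_i(N)$ is the likelihood of user $i$'s replies on the list $N$. Define
$$w_{ij}=\frac{f_i(N_i\cup\{j\})}{f_i(N_i\setminus\{j\})}\in[e^{-\epsilon},e^\epsilon],\qquad o_{ij}=\frac{p_{ij}}{1-p_{ij}}\,w_{ij}w_{ji}.$$
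The number $o_{ij}$ is the conditional odds of $i\sim j$ given $\Pi$ and the rest of $\omega$. Hence, for any integrable $F$,
$$\mathbb E\big[1_{i\sim j}F(\Pi,\omega-ij)\big]=\mathbb E\big[1_{i\nsim j}\,o_{ij}F(\Pi,\omega)\big].\tag{1}$$

Let $\mathbb E_{ij}$ refer to the experiment that samples $\omega$, inserts the edge $ij$, and runs the protocol. Define
$$\xi_j=\mathbb E[\sigma_j\mid\Pi,\omega_{-j}],\qquad \xi_{j\to i}=\mathbb E_{ij}[\sigma_j\mid\Pi,\omega_{-j}].$$
Both are functions of $(\Pi,\omega_{-j})$, and we evaluate them whether or not $i\sim j$.

Call a function of $(\Pi,\omega)$ *smooth* if it is bounded by $n\iota$ and, for fixed $\Pi$, changing one label or one edge changes it by at most $\iota$.

**Lemma A.1.** The functions $\xi_j$ and $\xi_{j\to i}$ depend only on $f_j$ and the pairs $(\sigma_k,w_{kj})$, $k\ne j$. Replacing one pair by any element of $\{\pm1\}\times[e^{-\epsilon},e^\epsilon]$ changes them by at most $\iota$. In particular, they are smooth. Moreover, $\xi_{j\to i}$ does not depend on $\sigma_i$.

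*Proof.* Take $R=\varnothing$ for $\xi_j$ and $R=\{i\}$ for $\xi_{j\to i}$. Let $V'$ be the set of nodes outside $R\cup\{j\}$, and put $p_k(a)=p(1+\lambda a\sigma_k)$. The posterior of $\sigma_j=a$ is proportional to
$$Z(a)=\sum_{S\subseteq V'}f_j(S\cup R)\prod_{k\in S}p_k(a)w_{kj}\prod_{k\in V'\setminus S}(1-p_k(a)).$$
For $k\in V'$, split the sum as $Z=(1-p_k)Z_0+p_kw_{kj}Z_1$. Neither $Z_0$ nor $Z_1$ involves $(\sigma_k,w_{kj})$, and privacy gives $Z_1\le e^\epsilon Z_0$. Thus $Z(a)=(1\pm2e^{2\epsilon}p)Z_0(a)$ for every value of that pair. Finally, one edge affects at most two pairs. ∎

Let $\gamma=\frac12\log\frac{1-p-p\lambda}{1-p+p\lambda}=O(p)$, so that $1-p_{ik}$ is proportional to $e^{\gamma\sigma_i\sigma_k}$. Define the belief propagation update
$$h_i=\gamma\sum_{k\ne i}\sigma_k,\qquad H_i=h_i+\sum_{j\in N_i}\operatorname{artanh}(\lambda\xi_{j\to i}),\qquad \zeta_i=\tanh H_i .$$
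For $j\in N_i$, Lemma A.1 and the mean value theorem give
$$\zeta_i(\omega)-\zeta_i(\omega-ij)=\lambda\xi_{j\to i}\big(1+O(\zeta_i^2+\lambda^2)\big)\pm\iota|N_i|.\tag{2}$$

**Lemma A.2.** Suppose that $|F(\Pi,\omega,S)|\le n^2$ and that $F$ is smooth, uniformly over fixed sets $S$ with $|S|\le2d$. Then
$$\mathbb E\big[F(\Pi,\omega,N_i)(\sigma_i-\zeta_i)\big]\approx0 .$$

*Proof.* The event $|N_i|>2d$ is negligible. By smoothness, we may assume that $F$ does not depend on $\sigma_i$.

Fix $S$ with $|S|\le2d$. Let $Q$ be the law obtained by sampling $\omega_{-i}$, setting $N_i=S$, and running the protocol. On the event $\{\sigma_i=a,N_i=S\}$, the true law has density $(1\pm\iota)c_SP_a$ with respect to $Q$. Here $c_S$ is a constant, and we define
$$P_a=e^{ah_i}\prod_{j\in S}(1+\lambda a\sigma_j),\qquad \hat P_a=e^{ah_i}\prod_{j\in S}(1+\lambda a\xi_{j\to i}).$$
We claim that every $\Phi\ge1$ that is smooth on $\{N_i=S\}$ satisfies
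$$\mathbb E_Q[\Phi P_a]=(1\pm\iota)\,\mathbb E_Q[\Phi\hat P_a].\tag{3}$$

Replace the factors one at a time. When treating $j$, let $R$ be the product of $\Phi$, $e^{ah_i}$ and all the other factors. Let $R_0$ be its value after setting $\sigma_j=1$ and deleting all edges at $j$ except $ij$. Then $R_0$ is a function of $(\Pi,\omega_{-j})$, and $|\log(R/R_0)|\le\iota|N_j|$.

Each free pair at $j$ has conditional odds at most $Ce^{2\epsilon}p$ of being an edge. So, given $(\Pi,\omega_{-j},\sigma_j)$, the degree $|N_j|$ is stochastically dominated by $1+\operatorname{Bin}(n,Ce^{2\epsilon}p)$. The conditional mean of $R/R_0$ is therefore $1\pm\iota$.

Also $\mathbb E_Q[\sigma_j\mid\Pi,\omega_{-j}]=\xi_{j\to i}$. We may thus replace $R$ by $R_0$, replace $\sigma_j$ by $\xi_{j\to i}$, and restore $R$, at relative cost $\iota$. There are at most $2d$ factors, which proves (3).

Now apply (3) to $\Phi=1$ and to $\Phi=1+2\sup|F|+F\cdot(a-\zeta_i)$, with the supremum taken for this $S$. Since $\hat P_+/\hat P_-=e^{2H_i}$, we have $\sum_a(a-\zeta_i)\hat P_a=0$. Hence $S$ contributes at most $\iota\Pr[N_i=S]$ in absolute value. Summing over $S$ completes the proof. ∎

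Define the node and edge averages
$$\mathcal V[F]=\frac1n\,\mathbb E\sum_iF_i,\qquad \mathcal E[F_{ij}]=\frac1{nd}\,\mathbb E\sum_i\sum_{j\in N_i}F_{ij}.$$
For $0\le F\le C$, the degree bound shows that $\mathcal E[F_i]=\mathcal E[F_j]\le(1+\nu)\mathcal V[F]+\iota$. Put
$$m=\mathcal V[\xi^2],\qquad \mu=\frac1{n^2}\sum_{i\ne j}\mathbb E_{ij}\,\xi_{j\to i}^2 .$$
We have $\mathbb E[1_{i\sim j}F]=p\,\mathbb E_{ij}[(1+\lambda\sigma_i\sigma_j)F]$ and $\mathbb E_{ij}[\sigma_i\xi_{j\to i}]=\mathbb E_{ij}[\sigma_i\sigma_j]=0$. Therefore
$$\mathcal E[\sigma_j\xi_{j\to i}]=\mu,\qquad \mathcal E[\sigma_i\xi_{j\to i}]=\lambda\mu,\qquad \mathcal E[\xi_{j\to i}^2]=(1\pm|\lambda|)\mu.\tag{4}$$

**Lemma A.3.** We have $m\le\mathcal V[\zeta^2]+\iota$, and
$$\mathcal V[\zeta^2]+\tfrac13\mathcal V[\zeta^4]\le s(1+\nu)\mu+\iota,\tag{5}$$
$$\mathcal E[(\xi_{j\to i}-\zeta_j)^2]\le(1+\nu)\mathcal V[\zeta^2]-(1-\nu)\mu+\iota.\tag{6}$$
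Inequality (6) remains valid if $\zeta$, on both sides, is computed from the transcript before the last round.

*Proof.* Lemma A.2 gives $m=\mathcal V[\xi\sigma]\approx\mathcal V[\xi\zeta]\le(m+\mathcal V[\zeta^2])/2$, which is the first claim.

For (5), use $\zeta_iH_i\ge\zeta_i^2+\zeta_i^4/3$. Since $\mathbb E[\sigma_ih_i]=0$ and $|\operatorname{artanh}x-x|\le|x|^3$ for $|x|\le1/2$, Lemma A.2 and (4) give
$$\mathcal V[\zeta H]\approx\mathcal V[\sigma H]=d\,\mathcal E[\sigma_i\operatorname{artanh}(\lambda\xi_{j\to i})]\le s(1+2|\lambda|)\mu\le s(1+\nu)\mu.$$

For (6), apply Lemma A.2 at node $j$ to $F=d^{-1}\sum_{i\in S}\xi_{j\to i}$. This gives $\mathcal E[\zeta_j\xi_{j\to i}]\approx\mu$. Expanding the square and using (4) proves (6).

For the last claim, fix the users' coins in the last round. Regard $F$ as a function of the earlier transcript, $\omega$ and $S$: compute the last replies of $j$ from $S$, and those of the other users from $\omega$. Changing one edge alters the lists and last replies of at most two other users. By Lemma A.1, this function is still smooth. Lemma A.2 therefore applies to the earlier transcript. ∎

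**Lemma A.4.** The overlap is at most $m+2/n$.

*Proof.* The vector $\hat v$ is a function of $\Pi$, so
$$\mathbb E\langle\hat v,\sigma\rangle^2=1+\sum_i\mathbb E\Big[\hat v_i\xi_i\sum_{j\ne i}\hat v_j\sigma_j\Big]=1+\mathbb E\big[\langle\hat v,\xi\rangle\langle\hat v,\sigma\rangle\big]-\sum_i\mathbb E[\hat v_i^2\xi_i^2].$$
The right side is at most $1+nm/2+\mathbb E\langle\hat v,\sigma\rangle^2/2$. ∎

*Proof of Theorem 3.1.* Let $\mu_t$ be the value of $\mu$ after $t$ rounds, so that $\mu_0=0$. The left side of (6) is nonnegative. Combining its last-round version with (5) gives
$$\mu_t\le s\frac{(1+\nu)^2}{1-\nu}\mu_{t-1}+\iota\le s(1+5\nu)\mu_{t-1}+\iota .$$
Since $1/\nu\le\sqrt d$, this yields $\mu_r\le\iota\,(s(1+5\nu))^r$. Lemma A.3 gives $m\le3\mu_r+\iota$, and Lemma A.4 finishes the proof. ∎

## Appendix B. Privacy budget

In this appendix, $\epsilon\le1$ and Assumption (2) holds. Thus $w_{ij}=\Theta(1)$ and $o_{ij}=\Theta(p)$. We first show that little information is withheld.

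**Lemma B.1.** We have $\mu\le Cm+\iota$. Moreover, each of
$$\mathcal V[(\zeta-\xi)^2],\qquad \mathcal V[\zeta^4],\qquad \mathcal E[(\xi_{j\to i}-\xi_j)^2]$$
is at most $C\theta m+\iota$.

*Proof.* Inequalities (5) and (6), with $\nu\le\theta$, give
$$\mathcal E[(\xi_{j\to i}-\zeta_j)^2]+\tfrac13\mathcal V[\zeta^4]\le C\theta\mu+\iota.\tag{7}$$
Using (1), then (2) with $i$ and $j$ exchanged, and $\lambda^2\le\theta$, we obtain
$$\frac1{n^2}\sum_{i\ne j}\mathbb E(\xi_{j\to i}-\zeta_j)^2\le C\,\mathcal E\big[(\xi_{j\to i}-\zeta_j(\omega-ij))^2\big]+\iota\le C\theta\mu+\iota .$$

The function $\xi_{j\to i}-\xi_j$ is orthogonal to $\sigma_j-\xi_j$, because it is determined by $(\Pi,\omega_{-j})$. By Lemma A.2, it is also orthogonal to $\sigma_j-\zeta_j$ up to $\iota$. Hence $\mathbb E(\xi_j-\zeta_j)^2\le\mathbb E(\xi_{j\to i}-\zeta_j)^2+\iota$.

Averaging gives $\mathcal V[(\zeta-\xi)^2]\le C\theta\mu+\iota$. With (7), this gives the same bound for $\mathcal E[(\xi_{j\to i}-\xi_j)^2]$. Finally, (4) now yields $\mu\le Cm+C\theta\mu+\iota$. For small $\theta_0$, it follows that $\mu\le Cm+\iota$. ∎

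Order simultaneous queries arbitrarily, so that replies arrive one at a time. Let $\Pi'$ be the prefix of $\Pi$ at a stopping time, and use primes for quantities computed from it. Set
$$\Delta_j=\xi_j-\xi_j',\qquad D=\mathcal V[\Delta^2]=m-m'.$$
The last equality is the martingale property of conditional expectations.

**Lemma B.2.** Let $c_j=1$ for all $j$, or $c_j=\xi'_j$ for all $j$. Then, for every $i$,
$$\mathbb E\Big(\frac1n\sum_{j\ne i}\Delta_jc_jw'_{ij}\Big)^2\le\iota .$$

*Proof.* The diagonal terms contribute $O(1/n)$. For $j\ne k$, let $\Theta$ be the value of $c_jc_kw'_{ij}w'_{ik}$ after setting $\sigma_j=\sigma_k=1$ and deleting all edges at $j$ and $k$. The factors $c_j,c_k$ are smooth, and the other two change only if $i\sim j$ or $i\sim k$. So this replacement costs at most $\iota$ in $L^1$.

Expand $\mathbb E[\Theta\Delta_j\Delta_k]$ into four terms. Each contains one posterior mean for $j$ and one for $k$. Consider $\mathbb E[\Theta\xi_j\xi'_k]$. By smoothness, $\Theta\xi'_k$ is within $\iota$ in $L^1$ of a function of $(\Pi,\omega_{-j})$. Hence
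$$\mathbb E[\Theta\xi_j\xi'_k]\approx\mathbb E[\Theta\sigma_j\xi'_k]=\mathbb E[\Theta\sigma_j\sigma_k].$$
The other three terms have the same approximate value, if we first replace the factor with the longer transcript (either one in a tie). The four terms have signs summing to zero. ∎

Call user $i$ *light*, and write $\chi_i=1$, if the queries to $i$ after $\Pi'$ have total budget at most $1/\sqrt d$. Otherwise write $\chi_i=0$. Each $\chi_i$ is a function of $\Pi$.

**Lemma B.3.** If at least $n/2$ users are light in every execution, then $m-m'\le C\theta m+\sqrt\iota$.

*Proof.* Let $t_{ij}=\Delta_j/w_{ji}$, which does not depend on the pair $ij$. For the two choices of $c$ in Lemma B.2, define
$$Y_i=\frac1{\sqrt d}\sum_{j\in N_i}t_{ij},\qquad R_i^c=\frac1d\sum_{j\notin N_i\cup\{i\}}o_{ij}t_{ij}c_j .$$
For a light user, $w_{ij}=w'_{ij}(1+O(d^{-1/2}))$. Hence $o_{ij}t_{ij}=p\,w'_{ij}\Delta_j(1+O(d^{-1/2}))$, and
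$$\chi_i|R_i^c|\le\Big|\frac1n\sum_{j\ne i}\Delta_jc_jw'_{ij}\Big|+\frac{C|N_i|}{n}+\frac{C}{n\sqrt d}\sum_j|\Delta_jc_j| .$$
Lemma B.2 and the Cauchy–Schwarz inequality give
$$d\,\mathcal V[\chi(R^1)^2]\le CD+\iota,\qquad \mathcal V[\chi|R^{\xi'}|]\le C\sqrt{Dm/d}+\sqrt\iota.\tag{8}$$

For functions $\Phi_i(\Pi,\omega)$, write $\partial_j\Phi_i=\Phi_i(\omega)-\Phi_i(\omega-ij)$. Formula (1) gives the identity
$$\mathcal V[\chi Y\Phi]=\sqrt d\,\mathcal E[\chi_it_{ij}\partial_j\Phi_i]+\sqrt d\,\mathcal V[\chi R^1\Phi].\tag{9}$$
We also have $\mathcal E[t_{ij}^2]\le CD+\iota$.

First take $\Phi=Y$. By smoothness of $\Delta$, we have $\partial_jY_i=t_{ij}/\sqrt d\pm\iota|N_i|$. So (8) and (9) give
$$\mathcal V[\chi Y^2]\le CD+\iota+\sqrt{(CD+\iota)\,\mathcal V[\chi Y^2]},$$
and therefore $\mathcal V[\chi Y^2]\le CD+\iota$.

Next take $\Phi=\zeta-\xi$, and put $\Xi=\sqrt{(D+\iota)(\theta m+\iota)}$. By Lemma B.1, the left side of (9) and its last term are both $O(\Xi)$. Since $\partial_j\xi_i=0$, we get
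$$\sqrt d\,\big|\mathcal E[\chi_it_{ij}\partial_j\zeta_i]\big|\le C\Xi .$$
Substitute (2) and recall that $\sqrt d|\lambda|\ge1$. The error terms $\mathcal E[|t_{ij}|\zeta_i^2]$ and $\lambda^2\mathcal E[|t_{ij}\xi_{j\to i}|]$ are $O(\Xi)$ by Lemma B.1. Thus
$$\big|\mathcal E[\chi_it_{ij}\xi_{j\to i}]\big|\le C\Xi.\tag{10}$$

In (10), write $\xi_{j\to i}=(\xi_{j\to i}-\xi_j)+\xi'_j+\Delta_j$. The first part contributes $O(\Xi)$ by Lemma B.1. By (1), the second contributes $\mathcal V[\chi R^{\xi'}]$, which is $O(\Xi)+\sqrt\iota$ in absolute value by (8). By (1) again, the third contributes
$$\frac1{nd}\,\mathbb E\sum_j\Delta_j^2\sum_{i\notin N_j\cup\{j\}}\chi_i\frac{o_{ij}}{w_{ji}}\ \ge\ cD-\iota,$$
because half of the users are light. Hence $D\le C\Xi+\sqrt\iota$, which implies the lemma. ∎

*Proof of Theorem 3.2.* Divide the execution into epochs. A user becomes *heavy* when the sum of $\min\{1,\epsilon_q\sqrt d\}$ over its queries in the current epoch reaches 1. End the epoch when $\lfloor n/2\rfloor$ users are heavy, or when the protocol ends.

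The epoch boundaries are stopping times, and every user who is not heavy is light. Each epoch but the last uses load at least $1/3$. So there are at most $3L+1$ epochs, and we pad with empty ones to make their number fixed.

Let $m_k$ be the value of $m$ for the protocol stopped after $k$ epochs. Then $m_0=0$, and Lemma B.3 gives $(1-C\theta)m_k\le m_{k-1}+\sqrt\iota$. Since $\theta_0$ is small and $1/\theta\le\sqrt d$, the final value is at most $e^{C\theta L}\sqrt\iota$. Lemma A.4 proves the overlap bound.

If $d\le n^{c_0}$ and the overlap is at least $n^{-1/4}$, then $L\ge c\log n/\theta$. The two remaining claims follow from the bounds on the load in Section 2.2. ∎

## Appendix C. Eigenvalues and eigenvector components

From now on Assumption (3) holds, so a fixed negative power of $d$ absorbs any of the fixed powers of $\ell$ below. Put
$$\eta=d^{-1/7},\qquad \bar\sigma=\sigma/\sqrt n,\qquad z_0=\beta+1/\beta=2+\Theta(\theta^2).$$
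Then $X=W+\beta\bar\sigma\bar\sigma^\intercal$, where $W$ has zero diagonal. Given $\sigma$, the entries of $W$ above the diagonal are independent and centered. They are bounded by $d^{-1/2}$ and have variance $(1+O(d^{-1/2}))/n$.

We use two published results.

- **Spectrum universality** [14, Section 2.2.1]. Let $Z$ be a deterministic symmetric $n\times n$ matrix plus a sum of independent centered symmetric matrices of norm at most $R$. Put $\tau^2=\|\mathbb E(Z-\mathbb EZ)^2\|$ and $\tau_*^2=\sup_{\|x\|=\|y\|=1}\operatorname{Var}(x^\intercal Zy)$. With probability at least $1-ne^{-t}$, the spectrum of $Z$ is within Hausdorff distance $C(\tau_*t^{1/2}+R^{1/3}\tau^{2/3}t^{2/3}+Rt)$ of that of the Gaussian matrix with the same mean and covariance.
- **Spiked Gaussian matrices** ([15, Theorem 2.7] and [16]). Let $H$ be a GOE matrix with off-diagonal variance $1/n$, let $x$ be a fixed unit vector, and let $1+n^{-1/4}\le b\le2$. With probability at least $1-n^{-10}$, the following hold up to $n^{-1/3}$: the top eigenvalue of $H+bxx^\intercal$ is $b+1/b$, the top two eigenvalues of $H$ are $2$, and the lowest is $-2$.

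Let $(z,v)$ be the top eigenpair of $X$, with $\|v\|=1$. Each lemma in this appendix holds with probability $1-O(n^{-2})$.

**Lemma C.1.** We have $\|W\|\le2+\eta$, $|z-z_0|\le\eta$ and $\langle v,\bar\sigma\rangle^2\ge c\theta$. All other eigenvalues of $X$ lie in $[-2-\eta,2+\eta]$. With $P=I-J/n$, the top two eigenvalues of $PXP$ are $z_0\pm\eta$ and $2\pm\eta$.

*Proof.* Let $\beta'=(1+\beta)/2$. Given $\sigma$, apply universality to $W$, $X$, $W+\beta'\bar\sigma\bar\sigma^\intercal$ and $PXP$. We have $R\le d^{-1/2}$, $\tau\le2$ and $\tau_*=O(n^{-1/2})$, and we take $t=C\log n$. The error is $o(\eta)$.

Rescaling entries couples the Gaussian model of $W$ to a GOE matrix within norm $O(d^{-1/2})$. Compression by $P$ gives a multiple of a GOE matrix of size $n-1$, and $\|P\bar\sigma\|^2=1-O(\log n/n)$. The eigenvalue claims now follow from the Gaussian result and rank-one interlacing.

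Finally, testing $W+\beta'\bar\sigma\bar\sigma^\intercal$ on $v$ gives
$$(\beta-\beta')\langle v,\bar\sigma\rangle^2\ge z_0-(\beta'+1/\beta')-2\eta\ge c\theta^2 .\qquad∎$$

For a matrix $M$, let $M^{(i)}$ omit row and column $i$, and let $M_i$ be column $i$ without its diagonal entry. Let $\mathbf e_i$ be the $i$th coordinate vector.

**Lemma C.2.** Let $\pi_{\rm sc}$ be the semicircle law on $[-2,2]$. For $M\in\{W,X\}$, every $i$, and every Lipschitz function $F$ supported on $[-3,3]$,
$$\Big|F(M)_{ii}-\int F\,d\pi_{\rm sc}\Big|\le C\nu^{1/9}\operatorname{Lip}(F).$$

*Proof.* We use the standard resolvent argument. Let $\kappa=\nu^{1/8}$, and take $u$ with $\operatorname{Im}u=\kappa$ and $|\operatorname{Re}u|\le3$. Put $\mathsf G=(u-M)^{-1}$ and $\bar{\mathsf G}=\operatorname{tr}\mathsf G/n$. The Schur complement formula gives
$$1/\mathsf G_{ii}=u-M_{ii}-M_i^\intercal(u-M^{(i)})^{-1}M_i .$$

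For a fixed $Q\succeq0$, the norm $\|Q^{1/2}W_i\|$ is a convex, $\sqrt{\|Q\|/d}$-Lipschitz function of independent bits. By Talagrand's convex concentration inequality and the variances above,
$$W_i^\intercal QW_i=\operatorname{tr}Q/n+O(\nu\|Q\|)$$
with probability at least $1-n^{-10}$. Apply this to the positive and negative parts of the real and imaginary parts of $(u-M^{(i)})^{-1}$.

Also $\|M_i-W_i\|+|M_{ii}|=O(n^{-1/2})$, and deleting a row and column changes the trace of the resolvent by $O(1/\kappa)$. It follows that
$$\mathsf G_{ii}=(u-\bar{\mathsf G})^{-1}+O(\nu\kappa^{-3}).$$
A grid of spacing $1/n$ makes this simultaneous in $i$ and $u$.

Let $\mathsf m=\int(u-x)^{-1}d\pi_{\rm sc}(x)$. Averaging over $i$ gives
$$(\bar{\mathsf G}-\mathsf m)(\bar{\mathsf G}+\mathsf m-u)=\bar{\mathsf G}^2-u\bar{\mathsf G}+1=O(\nu\kappa^{-4}).$$
The second factor has imaginary part at most $-\kappa$. Hence $\mathsf G_{ii}-\mathsf m=O(\nu\kappa^{-7})=O(\kappa)$.

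Integrating imaginary parts against $F$ proves the claim for the convolution of $F$ with the Cauchy kernel of width $\kappa$. This convolution differs from $F$ by $O(\kappa\log(1/\kappa))\operatorname{Lip}(F)$. ∎

**Lemma C.3.** For every polynomial $\varphi=\sum_{k\le3\ell}\varphi_ku_k$ and every $i$,
$$\|(I-vv^\intercal)\varphi(X)\mathbf e_i\|^2\le2\sum_k\varphi_k^2 .$$

*Proof.* On $[-2-\eta,2+\eta]$ we have $|u_k|\le(k+1)e^{k\sqrt\eta}\le3(k+1)$. Markov's inequality for polynomials then gives $|u_k'|\le Ck^3$ there.

Let $F=\varphi^2$ on this interval, extended linearly to zero at $\pm3$. Then $F\ge0$ and $\operatorname{Lip}(F)\le\ell^{C}\sum\varphi_k^2$, and the left side is at most $F(X)_{ii}$. The $u_k$ are orthonormal for $\pi_{\rm sc}$, so Lemma C.2 gives the claim. ∎

**Lemma C.4.** For $|z'-z_0|\le\eta$, the vector $x=(z'-W)^{-1}\sigma$ satisfies $\|x\|_\infty\le C\sqrt{\log n/n}\,\|x\|$. In particular, $\|v\|_\infty\le C\sqrt{\log n/n}$.

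*Proof.* Fix $z'$. Let $r_i=((z'-W)^{-1})_{ii}$ and $x^{(i)}=(z'-W^{(i)})^{-1}\sigma_{-i}$. Lemmas C.1 and C.2 give $1/5\le r_i\le2$. Block inversion gives
$$x_i=r_i\big(\sigma_i+\langle W_i,x^{(i)}\rangle\big),\qquad \|x_{-i}-x^{(i)}\|\le C\theta^{-2}|x_i|.\tag{11}$$
Given $\sigma$, the vector $x^{(i)}$ is independent of $W_i$. By Bernstein's inequality, with probability at least $1-n^{-10}$,
$$|\langle W_i,x^{(i)}\rangle|\le C\sqrt{\log n/n}\,\|x^{(i)}\|+Cd^{-1/2}\log n\,\|x^{(i)}\|_\infty .$$
With (11), this gives $\|x\|_\infty\le2+C\sqrt{\log n/n}\,\|x\|+\frac12\|x\|_\infty$. Since $\|x\|\ge\sqrt n/5$, the bound follows.

Take a union bound over a grid of spacing $1/n$. Between grid points, $x/\|x\|$ moves by $O(\theta^{-2}/n)$. Finally, $v$ is proportional to $(z-W)^{-1}\sigma$. ∎

## Appendix D. Privacy and precision of Algorithm 1

Note that $T\le3\ell$, that $s^T=\Theta(n\theta^3K^2)$, and that all symbols used have $k\le T$. Put $M_t=\|y_t\|^2$. This is the squared norm of $\Lambda$ restricted to $\mathcal K_t$, so it is nondecreasing.

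**Lemma D.1.** We have $\|q_t\|^2\le h(t)D_t$ and $M_{T+1}\ge cs^T/\theta$.

*Proof.* The space $\mathcal K_{t+1}$ lies in the orthogonal sum of $\mathsf S\mathcal K_t$ and $\operatorname{span}\{e_{a,0}:a\ge0\}$. Since $\Lambda(\mathsf S\phi)=\beta\Lambda(\phi)$, we get $M_{t+1}\le1+sM_t=M_t+D_t$.

For $t'\le t$, the symbol $y_{t'}$ is the orthogonal projection of $y_t$ onto $\mathcal K_{t'}$. Hence $\|q_t\|^2=M_t-M_{t-h(t)}\le h(t)D_t$.

For the lower bound, start at $t$ and repeatedly apply $a\mapsto a-h(a)$ until reaching zero. Sum $\psi_a$ over the positive indices visited, of which there are at most $\log_2(2T)$. The sum telescopes to $\mathsf Sy_t+e\in\mathcal K_{t+1}$, where $e=\sum b_ae_{a,0}$.

We have $\Lambda(e)=0$ and $s\|e\|^2\le D_t/\log n$. The symbols $e_{0,0}$, $\mathsf Sy_t$ and $e$ are orthogonal. Therefore
$$M_{t+1}\ge1+\frac{sM_t^2}{M_t+\|e\|^2}\ge1+sM_t-s\|e\|^2\ge M_t+\Big(1-\frac1{\log n}\Big)D_t .$$
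Thus $D_{t+1}\ge(s-\theta/\log n)D_t$. Since $T\theta/\log n\le3$, we obtain $D_{T+1}\ge cs^T$. As $s^T$ is large, the claim follows. ∎

*Proof of Theorem 4.1.* **Privacy.** Clipping makes the sensitivity in round $t$ at most $U_t/\sqrt d$ on every graph. The Laplace query therefore has budget
$$\epsilon_t=\frac{\sqrt2\,U_t}{b_t\sqrt d}\le CK\log^{5/2}n\,\sqrt{h(t)/d}.$$
At most $T/2^j$ indices have $h(t)=2^j$. So $\sum_t\sqrt{h(t)}\le4T$ and $\sum_th(t)\le T\log_2(2T)$. The first sum gives the edge LDP bound.

With Gaussian noise, each user's interaction is $\varrho$-zero-concentrated differentially private with
$$\varrho=\sum_t\frac{U_t^2}{2db_t^2}\le\frac{CK^2\log^7n}{\theta d}\le1 .$$
By [17], it is then $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-differentially private.

**Clipping.** Condition on a graph satisfying Appendix C, and consider the process without clipping. Write $z=b+1/b$ with $b>1$. Then $|b-\beta|\le C\eta/\theta$ and
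$$u_k(z)=\frac{b^{k+1}-b^{-k-1}}{b-1/b}.$$
Hence $\sum_{k\le T}u_k(z)^2\le Cs^T/\theta^3\le CnK^2$.

By Lemmas C.3 and C.4, each coordinate of $[q_t]$ has variance at most $CK^2\log n\,\|q_t\|^2$. It is a linear combination of independent Laplace or Gaussian variables. So it exceeds $C\log n$ standard deviations with probability at most $n^{-10}$. By Lemma D.1, no coordinate is ever clipped, with probability $1-O(n^{-2})$.

**Precision.** Let $y=y_{T+1}$ and $\Gamma=\sum_ky_{0,k}u_k(z)$. The Cauchy–Schwarz inequality gives
$$\big|(b-1/b)\Gamma-b\Lambda(y)\big|\le C\|y\|\Big(\frac{T\eta}{\theta}\sqrt{s^T/\theta}+\theta^{-1/2}\Big)=o(\|y\|^2),$$
where the last step uses Lemma D.1. Since $\Lambda(y)=\|y\|^2$, we get $\Gamma\ge c\|y\|^2/\theta\ge cK\sqrt n\,\|y\|$.

The variable $\langle v,[y]\rangle$ is the Gaussian $\Gamma\langle v,\mathbf g_0\rangle$ plus an independent term. So, with probability $1-O(K^{-1/2})$,
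$$|\langle v,[y]\rangle|\ge\sqrt{Kn}\,\|y\| .$$
Let $r=(I-vv^\intercal)[y]$. Lemma C.3 gives $\mathbb E\|r\|^2\le2n\|y\|^2$. Thus $\|r\|\le K^{1/4}\sqrt n\,\|y\|$ with probability $1-O(K^{-1/2})$, which proves the eigenvector claim.

The bound $|u_k|\le3(k+1)$ on the rest of the spectrum gives $\mathbb E\langle\bar\sigma,r\rangle^2\le CT^3\|y\|^2$. So $|\langle\bar\sigma,r\rangle|\le n^{1/4}\|y\|$ with probability $1-O(K^{-1/2})$. By Lemma C.1,
$$|\langle\hat v,\bar\sigma\rangle|\ge(1-o(1))|\langle v,\bar\sigma\rangle|-n^{-1/4}\ge c\sqrt\theta .\qquad∎$$

## Appendix E. The spectral cut

*Proof of Theorem 5.1.* **Eigenvalues.** Let $d^\star=d$ if $\lambda>0$, and $d^\star=n-d$ otherwise. Errors in matrix equations below are in operator norm. The adjacency matrix of $G^\star$ is
$$A^\star=d^\star J/n+\sqrt d\,X+O(1).$$
Let $\mathbf d$ be its degree vector and $\mathsf D=\operatorname{diag}(\mathbf d)$. With probability $1-O(1/n)$, all degrees are $d^\star(1+O(\nu))$ and Appendix C applies.

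Taking the Schur complement of the all-ones direction gives $A^\star-\mathbf d\mathbf d^\intercal/\|\mathbf d\|_1=\sqrt d\,PXP+O(1)$. Hence
$$N:=\mathsf D^{-1/2}\Big(A^\star-\frac{\mathbf d\mathbf d^\intercal}{\|\mathbf d\|_1}\Big)\mathsf D^{-1/2}=\frac{\sqrt d}{d^\star}\big(PXP+O(\nu)\big).$$
The eigenvalues of $N$ are those of $B$, with the top one replaced by zero. Its eigenvectors are those of $B$ multiplied by $\mathsf D^{1/2}$. Lemma C.1 now gives
$$\rho=z_0/2+O(\eta)=\cosh(\tfrac12\log s)+O(\eta),\qquad g-1=\Theta(\theta^2\sqrt d/d^\star).$$
This proves (a).

**Eigenvector.** Let $x=(z_0-W)^{-1}\sigma$. The top eigenvector of $PXP$ has Rayleigh quotient at least $z-2\eta$ in $X$. It is therefore within $O(\sqrt\eta/\theta)$ of $\pm v$. By the Davis–Kahan theorem, so is the unit second eigenvector of $B$.

By the resolvent identity, $\pm v$ is within $O(\eta/\theta^2)$ of $x/\|x\|$. Moreover, $v=\beta\langle v,\bar\sigma\rangle(z-W)^{-1}\bar\sigma$, so Lemma C.1 gives $cn\le\|x\|^2\le Cn/\theta$.

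**Signs.** Use (11) with $z'=z_0$. Outside an event of probability $O(n^{-2})$, we have $\|x^{(i)}\|=(1+o(1))\|x\|$ and $\|x^{(i)}\|_\infty\le\ell^C\|x^{(i)}\|/\sqrt n$.

Condition on $\sigma$ and on a minor $W^{(i)}$ satisfying the last inequality. By the Berry–Esseen theorem, $\langle W_i,x^{(i)}\rangle$ is within Kolmogorov distance $\eta$ of a centered Gaussian with variance $\Theta(\|x^{(i)}\|^2/n)$. Since $r_i\ge1/5$, for every $t>0$ we obtain
$$\mathbb E[\sigma_i\operatorname{sign}x_i]\ge c\sqrt\theta,\qquad \Pr\big[|x_i|\le t\|x\|/\sqrt n\big]\le C(t+\eta).\tag{12}$$

Consider any unit vector within distance $\alpha\ge\eta$ of $x/\|x\|$. Among the coordinates with $|x_i|>t\|x\|/\sqrt n$, at most $\alpha^2n/t^2$ change sign. Taking $t=\alpha^{2/3}$ bounds the expected fraction of sign changes by $O(\alpha^{2/3})$.

**Lower bounds.** By (12) and the preceding paragraph, the spectral cut $\sigma^{\rm sp}$ satisfies $\mathbb E|\langle\sigma^{\rm sp},\sigma\rangle|\ge4c_1\sqrt\theta\,n$ for some $c_1>0$. A cut $\hat\sigma$ with expected error at most $c_1\sqrt\theta$ thus has $\mathbb E|\langle\hat\sigma,\sigma\rangle|\ge2c_1\sqrt\theta\,n$. So $\hat\sigma/\sqrt n$ has overlap at least $4c_1^2\theta\ge n^{-1/4}$.

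Theorem 3.2 now gives (c). Budgets above 1 satisfy (c) automatically under Assumption (3). Theorem 3.1 gives the lower bound in (b), since $\nu\log n\le\theta$.

**Upper bound.** Run Algorithm 1 with $K=\ell^6$. Its budget is at most $\ell^C/\sqrt d\le1$, and it uses $(\log n+O(\log d))/\log s$ rounds. By Theorem 4.1 and the bound on sign changes, its expected error is $O(K^{-1/6})=O(1/\ell)=o(\sqrt\theta)$. This completes (b). ∎
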